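\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}

\title{\LARGE\bf The Exact Complexity Exponent of Branch and Bound with SOS/Moment Relaxations of Fixed Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many boxes a branch and bound method needs in order to solve a Global Polynomial Optimization (GPO) problem to certified accuracy $\epsilon$, when its lower bounds come from SOS/Moment relaxations whose degree does not depend on $\epsilon$. We assume linear independence and strict complementarity at the minimizers, which may be degenerate and non-isolated. If the active constraints leave $m$ degrees of freedom, the worst-case exponent of $1/\epsilon$ is
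\[
\theta(m)=\max\Bigl\{0,\ \frac{m-2}{6},\ \frac{m-3}{4}\Bigr\}.
\]
For every $\delta>0$, $O(\epsilon^{-\theta(m)-\delta})$ relaxations of one explicit degree suffice to certify the optimal value, and also to extract an approximate minimizer. Conversely, there is a fixed problem with a unique minimizer for which every certifying cover by boxes has $\Omega(\epsilon^{-\theta(m)+\delta})$ members. The upper bound rests on a stable form of Hilbert's theorem on ternary quartics: a nonnegative smooth function of two variables has a certificate of bounded degree, with error $O(h^6)$, on every small disc of radius $h$.
\end{abstract}

\section{Introduction}
A \textit{Global Polynomial Optimization} (GPO) problem asks for
\begin{equation}\label{eq:GPO}
f^*:=\min_{x\in S}f(x),\quad S:=\{x\in\R^n: g_i(x)\ge0,\ q_j(x)=0\},
\end{equation}
where $f$ and the finitely many $g_i,q_j$ are real polynomials. The Sum of Squares (SOS) and Moment hierarchies~\cite{Lasserre,Parrilo} bound $f^*$ from below by semidefinite programs of increasing degree $k$. For Archimedean constraints they converge finitely if linear independence, strict complementarity and second-order sufficiency hold at every minimizer~\cite{Nie}. Minimizers can be extracted under a rank condition~\cite{HL}. With linear independence alone, the worst-case error was recently announced to be $\Theta(k^{-4})$~\cite{Optimal}. Accuracy $\epsilon$ then calls for matrices of order $\epsilon^{-n/4}$.

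The alternative to raising the degree is to subdivide the domain. Mohammadi and Peet~\cite{MP} combined the relaxations with bisection in order to extract solutions when the rank condition fails. Their algorithm uses $O(\log(1/\epsilon))$ boxes, but its guarantee requires a degree which depends on $\epsilon$, and their experiment at a fixed degree stalls at a residual error. Ahmadi, Dash, Hua and Stellato~\cite{Disj} showed that subdivision gives convergent hierarchies of fixed degree, with a convergence rate. This leaves a basic question: if the degree is held fixed, how many boxes does accuracy $\epsilon$ really cost?

For classical bounding methods this is known as the cluster problem~\cite{DK,KB}. The usual analysis assumes an error $O(h^2)$ on boxes of size $h$ and counts the boxes which meet the nearly optimal set. When the minimizers form a hypersurface in dimension $m$, the count is of order $\epsilon^{-(m-1)/2}$. We prove that for SOS/Moment bounds the exact worst-case exponent is
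\begin{equation}\label{eq:theta}
\theta(m):=\max\Bigl\{0,\ \frac{m-2}{6},\ \frac{m-3}{4}\Bigr\}.
\end{equation}
For $m=2,\dots,7$ its values are $0,\frac16,\frac13,\frac12,\frac34,1$. The two nonzero terms correspond to Hilbert's two minimal cases of nonnegative polynomials which are not SOS, namely sextics in two variables and quartics in three. The first is the worse obstruction for $m<5$, and the second for $m>5$.

The upper bound has three ingredients. The first is an error bound $O(h^4)$ in any dimension, which is an algebraic version of the argument of Fefferman and Phong~\cite{FP}; see~\cite{CZ} for related results on regularized quartics. In the usual count, this bound would only give the exponent $(m-1)/4$.

The second ingredient is an error bound $O(h^6)$ in the plane. Scheiderer~\cite{Sch} proved that nonnegative polynomials on a disc have exact certificates, but with no uniform bound on the degree, and uniformity is what is needed here.

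The third ingredient lifts certificates on lines and planes to certificates in all the variables, outside sets of codimension two and three. It uses derivative estimates in the style of Yomdin~\cite{YC}, and it is a quantitative relative of the fact that the bad points of a nonnegative polynomial have codimension at least three (see~\cite{Benoist}). To our knowledge, the last two ingredients and the exponent~\eqref{eq:theta} are new.

Sec.~\ref{sec:local} contains the local estimates. Sec.~\ref{sec:alg} defines the algorithms, and Sec.~\ref{sec:conv} bounds their complexity (Theorems~\ref{thm:cert} and~\ref{thm:extract}). Sec.~\ref{sec:lower} proves the matching lower bound (Theorem~\ref{thm:lower}). The planar estimate is proved in the Appendix.

\section{Notation}
We write $|x|$ for the Euclidean norm, $D(x,r)$ for a closed ball, and $\Sigma_k$ for the SOS polynomials of degree at most $k$. A \emph{box} is a set $A=\prod_i[a_i,b_i]$. It has \emph{size} $h$ if its diameter is $h$ and its edges are within a factor two of each other. For a power series $P$, we let $P_{<p}$ be the sum of its terms of degree less than $p$. The letter $C$ denotes positive constants which may change from line to line. They may depend on the problem and on fixed parameters such as $\delta$, but not on the accuracy or the box.

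\section{Problem Statement}
Let the data of Problem~\eqref{eq:GPO} have degree at most $d$, and let $S$ be nonempty and contained in a cube $A_0$.

\begin{mydef}
Problem~\eqref{eq:GPO} is \emph{regular} if, at every global minimizer, the gradients of the active constraints are linearly independent and the active inequalities have positive Lagrange multipliers. Its \emph{active dimension} $m$ is the maximum, over global minimizers, of $n$ minus the number of active constraints.
\end{mydef}

No second-order condition is imposed. For example, a problem whose minimizers activate no constraint is regular with $m=n$. On a compact manifold defined by equations with independent gradients, every objective gives a regular problem.

For a regular problem, we have two goals. \emph{Certification} asks for a cover of $S$ by boxes on each of which the relaxation proves $f\ge f^*-\epsilon$. \emph{Extraction}, as formulated in~\cite{MP}, asks for a point $x$ such that
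\begin{equation}\label{eq:goal}
|x-y|<\epsilon\ \text{ and }\ f(y)-f^*\le\epsilon\quad\text{for some }y\in S.
\end{equation}
In both cases the degree must be independent of $\epsilon$, and the cost is the number of relaxations solved.

\section{Background on Relaxations and Semialgebraic Sets}
\subsection{The SOS/Moment Subroutine}
The \emph{degree-$k$ module} generated by a list of polynomials consists of the sums $\sigma_0+\sum_g\sigma_g g$, where $g$ runs over the list, the $\sigma$'s are SOS, and each term has degree at most $k$. For a box $A$, let $M_A^{(k)}$ be generated by the $g_i$, the $\pm q_j$, and the $w_i:=(b_i-x_i)(x_i-a_i)$. The subroutine of~\cite{MP} is the semidefinite program
\[
B_k(A):=\sup\{\lambda: f-\lambda\in M_A^{(k)}\}\ \le\ \inf_{S\cap A}f .
\]
The next lemma is standard and will absorb small errors.

\begin{mylem}\label{lem:absorb}
Let $k$ be even and let $A$ be a box with nonempty interior. If $\deg P\le k$ and $|P|\le\eta$ on $A$, then $P+C\eta$ lies in the degree-$k$ module generated by the $w_i$, where $C=C(n,k)$. The same holds for $D(0,r)$ and the generator $r^2-|x|^2$.
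\end{mylem}
\begin{proof}
Rescale to $[-1,1]^n$ or the unit ball. The coefficients of $P$ are then $O(\eta)$, and each $1-x_i^2$ is in the module. By telescoping, so is $1-x^{2\alpha}$ for $|\alpha|\le k/2$. It remains to use $2(1\pm x^{\alpha+\beta})=(x^\alpha\pm x^\beta)^2+(1-x^{2\alpha})+(1-x^{2\beta})$.
\end{proof}

\subsection{Semialgebraic Sets of Bounded Complexity}
Semialgebraic sets or maps have \emph{bounded complexity} if the number and degrees of their defining polynomials are bounded. We use the following facts~\cite{BCR}, in which all constructions preserve bounded complexity.

(F1) Semialgebraic choice holds. A semialgebraic function on an open subset of $\R^s$ is $C^N$ outside a closed set of dimension less than $s$. Boundaries in $\R^s$ have dimension less than $s$, and $\dim(\overline X\setminus X)<\dim X$ for $X\ne\emptyset$.

(F2) A set of dimension at most $s$ is the union of a set of dimension less than $s$ and boundedly many graphs. After a permutation of coordinates, each is the graph of a $C^1$ map on an open subset of $\R^s$ with partial derivatives in $[-1,1]$. (Split the regular locus by the largest Pl\"ucker coordinate of the tangent space and take a cell decomposition; cf.~\cite{Kurdyka}.)

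(F3) A set of dimension at most $s$ inside a fixed ball is covered by $CH^{-s}$ balls of radius $H\le1$~\cite[Ch.~5]{YC}.

\begin{mylem}\label{lem:deriv}
Let $U\subset\R^s$ be open, let $a:U\to[-1,1]$ have bounded complexity, and fix $N$. For each $H>0$ there is a closed set $\Xi\supset\partial U$, of bounded complexity and dimension less than $s$, such that $a$ is $C^N$ on $U\setminus\Xi$ and
\[
|\partial^\alpha a(z)|\le(2N/H)^{|\alpha|}
\]
whenever $z\in U$, $\dist(z,\Xi)>H$ and $|\alpha|\le N$.
\end{mylem}
\begin{proof}
Let $\Xi$ consist of $\partial U$, the non-$C^N$ locus, and the boundaries of the sets on which the inequalities fail. If one of them fails at $z$ and $\dist(z,\Xi)>H$, then it fails throughout $D(z,H)$, where $\partial^\alpha a$ therefore has constant sign. The finite difference of order $\alpha$ and step $H/N$ then exceeds $2^{|\alpha|}$ in absolute value. This contradicts $|a|\le1$.
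\end{proof}

\section{Local Approximation by Sums of Squares}\label{sec:local}
In this section, we show that a nonnegative function is very close to an SOS polynomial on all but a few small balls. We begin with the estimate on a single ball, in a scale-invariant form. Note that it places no bound on the coefficients of $P$.

\begin{mylem}\label{lem:local}
Let $j\le1$ with $p\ge2$ even, or $(j,p)=(2,6)$, or $p=4$ with $j$ arbitrary. There exist $k_0,C_0$, depending only on $(j,p)$, with the following property. If $\deg P<p$ and $P(u)+|u|^p\ge0$ on $\R^j$, then
\[
P+C_0=\sigma_0+(1-|u|^2)\sigma_1,\qquad\sigma_0,\sigma_1\in\Sigma_{k_0}.
\]
\end{mylem}

The proof is in the Appendix. We now apply this lemma on slices of dimension $0$, $1$ and $2$, and let the certificates vary with the slice.

\begin{mylem}\label{lem:reduce}
Let $\varphi\ge0$ be smooth and semialgebraic near a closed ball $\Omega\subset\R^m$, and let $N\ge6$ be even. There are constants $\Lambda,C$ such that the following holds for all small $H>0$ and all $v\ge0$. For $j=2,3$ there is a set $Y_j$, which is covered by $CH^{-(m-j)}$ balls of radius $CH$ and is empty if $m<j$. Whenever $\xi\in\Omega$, $\varphi\ge v$ on $D(\xi,\Lambda H)$, and $h\le H$, some $\sigma\in\Sigma_{2N}$ satisfies
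\begin{equation}\label{eq:approx}
|\varphi-v/2-\sigma|\le C\bigl(H^p+(h/H)^N\bigr)\quad\text{on }D(\xi,h).
\end{equation}
Here we may take $p=4$ always, $p=6$ if $\xi\notin Y_3$, and $p=N$ if $\xi\notin Y_2$.
\end{mylem}
\begin{proof}
Set $\kappa_0=0$, $\kappa_{j+1}=\kappa_j+(m+1)(\kappa_j+2)$ and $K=2\kappa_3$. Let $X_0$ be the compact set of all $\xi\in\Omega$ such that $\varphi\ge v$ on $D(\xi,\Lambda H)$. Its complexity is bounded independently of $H$ and $v$.

\emph{Step 1: one slice.} Take $\xi\in X_0$, a coordinate subspace $\R^j$, and $p\le N$ as in Lemma~\ref{lem:local}. Let $T(y)$ be the Taylor polynomial of degree $p-1$ of $\varphi(\xi+y)$, $y\in\R^j$. On a fixed neighborhood of $0$ we have $|T(y)-\varphi(\xi+y)|\le C_1|y|^p$. After enlarging $C_1$, we also have $T+C_1|y|^p\ge0$ on all of $\R^j$. Treating $|y|\le\Lambda H$ and $|y|\ge\Lambda H$ separately gives
\[
T(y)-v+\bigl(C_1+v(\Lambda H)^{-p}\bigr)|y|^p\ge0\quad\text{on }\R^j.
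\]
Choose $\Lambda$ so that $C_0(K/\Lambda)^p\le1/2$ for all the pairs $(j,p)$ concerned. Lemma~\ref{lem:local}, with $y=KHu$, yields
\begin{multline}\label{eq:slice}
T(KHu)-v/2+C_0C_1(KH)^p\\
=|Q_0Z(u)|^2+(1-|u|^2)|Q_1Z(u)|^2,
\end{multline}
where $Z$ is a fixed vector of monomials. The left side is uniformly bounded above on the unit ball, so the square matrices $Q_0,Q_1$ are uniformly bounded. Put
\[
\Phi:=\bigl(Q_0Z(u),\ \sqrt{1-|u|^2}\,Q_1Z(u)\bigr).
\]
For $j=m$ and $p=4$, we obtain on $D(\xi,H)$ the estimates
\begin{equation}\label{eq:Phi}
\bigl|\varphi-v/2-|\Phi|^2\bigr|\le CH^p,\qquad|\partial^\alpha\Phi|\le CH^{-|\alpha|},
\end{equation}
for $|\alpha|\le N$. These imply~\eqref{eq:approx}, on replacing $\Phi$ by its Taylor polynomial of degree $N-1$ at $\xi$.

\emph{Step 2: families of slices.} Let $p_0=p_1=N$ and $p_2=6$. For $j=0,1,2$ we construct closed sets $X_{j+1}\subset X_j$, of bounded complexity and dimension at most $m-j-1$, such that~\eqref{eq:Phi} can be achieved on $D(\xi,H)$ with $p=p_j$ whenever
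\begin{equation}\label{eq:between}
\dist(\xi,X_j)\le\kappa_jH,\qquad\dist(\xi,X_{j+1})>\kappa_{j+1}H.
\end{equation}

If $X_j$ is empty there is nothing to do. Otherwise use (F2), with $s=m-j$, to split $X_j$ into a set $X'$ of dimension less than $s$ and graphs $\Gamma=\{(z,\chi(z)):z\in U\}$. At each point of $\Gamma$, apply~\eqref{eq:slice} in the $j$ coordinates complementary to $z$. By (F1), the matrices $Q_0(z),Q_1(z)$ can be chosen with bounded complexity. Apply Lemma~\ref{lem:deriv} to the entries of $Q_0$, $Q_1$ and the Jacobian of $\chi$, and let $\Xi_\Gamma$ be the union of the resulting sets. Define $X_{j+1}$ as the union of $\overline{X'}$ and, for every $\Gamma$, the points of $\overline\Gamma$ lying over $\Xi_\Gamma$. By (F1), its dimension is less than $s$.

Suppose~\eqref{eq:between} holds. A point of $X_j$ nearest to $\xi$ is then a point $(z_0,\chi(z_0))$ of some $\Gamma$. Moreover,
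\[
\dist(z_0,\Xi_\Gamma)>(\kappa_j+2)H.
\]
Otherwise a shortest segment from $z_0$ to $\Xi_\Gamma$ would lift to a path in $\overline\Gamma$, of length at most $(m+1)(\kappa_j+2)H$, ending in $X_{j+1}$.

Hence every $(z,y)\in D(\xi,H)$ has $z\in U$ and $\dist(z,\Xi_\Gamma)>H$. Also, $u:=(y-\chi(z))/(KH)$ satisfies $|u|\le1/2$. The derivatives of $u$, $Q_0$ and $Q_1$ of order $|\alpha|\le N$ are $O(H^{-|\alpha|})$. Thus $\Phi$, now a function of $(z,y)$, satisfies~\eqref{eq:Phi}.

Finally, let $Y_j$ be the closed $\kappa_jH$-neighborhood of $X_j$, and cover it using (F3). A point of $X_0\setminus Y_2$ satisfies~\eqref{eq:between} for some $j\le1$, and a point of $X_0\setminus Y_3$ satisfies it for some $j\le2$.
\end{proof}

\section{Branch and Bound Algorithms of Fixed Degree}\label{sec:alg}
We now define one algorithm for each of our two goals. Fix $0<\delta\le1$, write $\theta=\theta(m)$, and set
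\begin{equation}\label{eq:param}
J=1+\lceil 6n/\delta\rceil,\quad\gamma=1/J,\quad N=2J^2,\quad k\ge2d+2N.
\end{equation}
For a box $A$ of size $h<1$, let $A^+$ be the concentric ball of radius $h^{1-2\gamma}$.

The first algorithm uses the branching rule of Algorithm $E_k$ of~\cite{MP}, with its tolerance parameter set to zero.

\medskip\noindent\textbf{The Certification Algorithm}
\begin{enumerate}
\item Start with the list $\{A_0\}$.
\item Select a listed box with the least value of $B_k$, and report this value as a lower bound on $f^*$.
\item Replace the box by its two halves along a longest edge, evaluate $B_k$ on both, and return to Step 2.
\end{enumerate}

The second algorithm keeps several candidate boxes at each scale, together with their surroundings.

\medskip\noindent\textbf{The Extraction Algorithm}

The input is $\epsilon>0$. Put $\beta=\lceil\epsilon^{-\theta-(n+1)\gamma}\rceil$ and $\mathcal D_0=A_0$. For $i=1,\dots,J-1$:
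\begin{enumerate}
\item Take a grid of cubes of size $h_i=\epsilon^{i\gamma}$, and evaluate $B_k$ on the cubes which meet $A_0\cap\mathcal D_{i-1}$.
\item Keep the $\beta$ cubes with the least values, or all of them if there are fewer.
\item Let $\mathcal D_i$ be the union of the balls $A^+$ over the kept cubes.
\end{enumerate}
Return the center of a last-stage cube with the least value.

\section{Convergence and Complexity}\label{sec:conv}
In this section, Problem~\eqref{eq:GPO} is regular and the parameters are those of~\eqref{eq:param}. We first remove the constraints locally, and then count the boxes on which the subroutine is inaccurate.

Let $x^*$ be a minimizer, with active constraints $G=(G_1,\dots,G_r)$. There is a coordinate projection $\pi:\R^n\to\R^{n-r}$ such that $x\mapsto(\pi x,G(x))$ maps a neighborhood $V$ of $x^*$ diffeomorphically onto a product of open balls. Let $\psi(\xi)$ be the preimage of $(\xi,0)$. For small $V$ these points are feasible, so $\varphi:=f\circ\psi-f^*$ is nonnegative, smooth and semialgebraic. Integration in the $G$-directions gives smooth functions $\mu_i$ with
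\begin{equation}\label{eq:normal}
f-f^*=\varphi\circ\pi+\textstyle\sum_i\mu_iG_i\quad\text{on }V.
\end{equation}
Since $\nabla\varphi(\pi x^*)=0$, the $\mu_i(x^*)$ are the Lagrange multipliers. We shrink $V$ so that the $\mu_i$ belonging to inequalities have a positive lower bound. Choose a compact neighborhood $V'\subset V$ of $x^*$. The interiors of finitely many such sets $V'$ cover the minimizers, and we fix such a cover.

\begin{mylem}\label{lem:near}
Let $A$ meet $A_0$ and have center $c$ and sufficiently small size $h$. If $B_k(A)\le f^*+h$, then $f(c)\le f^*+Ch$, the point $c$ lies in some $V'$, and $|c-\psi(\pi c)|\le Ch$.
\end{mylem}
\begin{proof}
Lemma~\ref{lem:absorb} gives $B_k(A)\ge f(c)-Ch$. For each generator $g\in\{g_i,\pm q_j\}$, it also puts $g(c)-g+Ch$ in $M_A^{(k)}$. Hence the constant $g(c)+Ch$ lies in $M_A^{(k)}$, and it is nonnegative because $B_k(A)<\infty$. By compactness, $c$ lies in some $V'$ when $h$ is small. At $c$, every term on the right of~\eqref{eq:normal} is at least $-Ch$, and their sum is at most $Ch$. Therefore $|G(c)|\le Ch$.
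\end{proof}

\begin{mydef}
Let $0\le v\le h$. A box $A$ of size $h$ which meets $A_0$ is \emph{$(v,\epsilon)$-misleading} if $f\ge f^*+v$ on $S\cap A^+$ but $B_k(A)<f^*+v/2-\epsilon$. For $v=0$ the first condition is automatic, and we allow any size.
\end{mydef}

\begin{mylem}\label{lem:count}
Let $\epsilon$ be small. Every $(v,\epsilon)$-misleading box has size at least $\epsilon/C$. A family of such boxes with the same size $h$ and disjoint interiors has at most $C\epsilon^{-\theta-n\gamma}$ members, where $C$ is independent of $h$ and $v$.
\end{mylem}
\begin{proof}
If $h\ge\epsilon^\gamma$, a volume count suffices. Otherwise set $H=h^{1-\gamma}$. Then $h^N$, $H^N$ and $(h/H)^N$ are all at most $\epsilon^2$. Lemma~\ref{lem:near} applies, so we may restrict attention to boxes whose centers $c$ lie in a single $V'$. Put $\xi=\pi c$, and apply Lemma~\ref{lem:reduce} in dimension $n-r\le m$, with $\Omega\supset\pi V'$.

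The set $\psi(D(\xi,\Lambda H))$ is feasible and lies within $CH\le h^{1-2\gamma}$ of $c$. Hence $\varphi\ge v$ on $D(\xi,\Lambda H)$, and~\eqref{eq:approx} holds. In~\eqref{eq:normal}, replace $\varphi$ by $v/2+\sigma$. For an inequality, replace $\mu_i$ by the square of the Taylor polynomial of $\sqrt{\mu_i}$ of degree $N-1$ at $c$. For an equality, replace $\mu_i$ by its own Taylor polynomial $\tilde\mu$ of that degree, and note that $4\tilde\mu=(\tilde\mu+1)^2-(\tilde\mu-1)^2$. This approximates $f-f^*-v/2$ on $A$ by an element of $M_A^{(2d+2N)}$. By Lemma~\ref{lem:absorb},
\[
B_k(A)\ge f^*+v/2-C(H^p+\epsilon^2).
\]

For a misleading box, it follows that $H^4\ge\epsilon/C$, and hence $h\ge\epsilon/C$. It also follows that $\xi\in Y_2$, and that $\xi\in Y_3$ unless $H^6\ge\epsilon/C$.

By Lemma~\ref{lem:near}, the boxes with $\xi$ in a given ball of radius $CH$ all lie in one ball of radius $O(H)$ in $\R^n$. There are at most $C(H/h)^n\le C\epsilon^{-n\gamma}$ of them. If $H^6\ge\epsilon/C$, we use the cover of $Y_2$, which is empty or has at most $C\epsilon^{-(m-2)/6}$ balls. Otherwise we use the cover of $Y_3$, which is empty or has at most $C\epsilon^{-(m-3)/4}$ balls.
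\end{proof}

Our two upper bounds follow from this count.

\begin{mythm}\label{thm:cert}
Let Problem~\eqref{eq:GPO} be regular with active dimension $m$, and let $\delta,k$ satisfy~\eqref{eq:param}. There is a constant $C$ such that, for all $0<\epsilon<1$, the Certification Algorithm reports a bound of at least $f^*-\epsilon$ within $C\epsilon^{-\theta(m)-\delta}$ iterations.
\end{mythm}
\begin{proof}
We may assume $\epsilon$ is small. Until such a bound is reported, every bisected box is $(0,\epsilon)$-misleading. Boxes at the same depth have equal size and disjoint interiors. By Lemma~\ref{lem:count}, only $O(\log(1/\epsilon))$ depths occur, each with at most $C\epsilon^{-\theta-n\gamma}$ such boxes. Finally, $n\gamma<\delta$.
\end{proof}

\begin{mythm}\label{thm:extract}
Under the same hypotheses, for all small $\epsilon$ the Extraction Algorithm returns a point which satisfies~\eqref{eq:goal} with accuracy $\epsilon'=C\epsilon^{1-\gamma}$. It calls $B_k$ at most $O\bigl((\epsilon')^{-\theta(m)-\delta}\bigr)$ times.
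\end{mythm}
\begin{proof}
Set $v_0=0$ and $v_i=2v_{i-1}+4\epsilon$. For small $\epsilon$ we have $v_i\le C\epsilon\le h_i$. We show by induction that $\mathcal D_i$ contains a feasible point of value at most $f^*+v_i$. This is clear for $i=0$.

At stage $i$, a cube containing the point from stage $i-1$ has $B_k\le f^*+v_{i-1}$. If that cube is kept, we are done. If not, there are $\beta$ kept cubes, and each has
\[
B_k\le f^*+v_{i-1}<f^*+v_i/2-\epsilon .
\]
By Lemma~\ref{lem:count} and the choice of $\beta$, one of them is not $(v_i,\epsilon)$-misleading. Its ball $A^+$ contains the required point.

In particular, the cube chosen at the end has $B_k\le f^*+h_{J-1}$, where $h_{J-1}=\epsilon^{1-\gamma}$. Lemma~\ref{lem:near} gives the stated accuracy, with $y=\psi(\pi c)$.

The first stage makes $O(\epsilon^{-n\gamma})$ calls. Each later stage makes at most $C\beta(h_{i-1}^{1-2\gamma}/h_i)^n\le C\epsilon^{-\theta-(4n+1)\gamma}$ calls. It remains to note that
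\[
\frac{\theta+(4n+1)\gamma}{1-\gamma}\le\theta+\frac{6n}{J-1}\le\theta+\delta .
\]
\end{proof}

\section{A Worst-Case Example}\label{sec:lower}
We now show that the exponent in Theorem~\ref{thm:cert} cannot be improved by any branching rule, by boxes of any shape, or by a degree which grows like $\epsilon^{-o(1)}$. We use the Motzkin and Choi--Lam forms
\begin{align*}
P_6(u,t)&=u_1^4u_2^2+u_1^2u_2^4+t^6-3u_1^2u_2^2t^2,\\
P_4(u,t)&=u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2+t^4-4u_1u_2u_3t.
\end{align*}
Both are nonnegative, and neither $P_p(u,1)$ is SOS~\cite{CL}. The same forms give lower bounds on the degree in~\cite{Optimal}.

\begin{mythm}\label{thm:lower}
Let $n\ge3$ and $\delta>0$, and let $S$ be defined by $1-|x|^2\ge0$. There are $c>0$ and a polynomial $f$, whose only minimizer is the origin, such that the following holds for all $k\ge1$ and $0<\epsilon<1$. Every cover of $S$ by boxes $A$ with $B_k(A)\ge f^*-\epsilon$ has at least $c\,k^{-8n}\epsilon^{-\theta(n)+\delta}$ members.
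\end{mythm}
\begin{proof}
Choose $(j,p)\in\{(2,6),(3,4)\}$ with $\theta(n)=(n-j)/p$, and an integer $N\ge\theta(n)/\delta$. Let $L$ be a $j\times n$ matrix in which any $j$ columns are independent. Define
\[
f(x)=P_p\bigl(Lx,|x|^{2N}\bigr)+|x|^{2N(p+1)},
\]
so that $f^*=0$. For a large constant $\Lambda$, put
\[
\rho=(\Lambda\epsilon)^{1/p},\qquad R=\rho^{1/(2N)},\qquad K=\Lambda k^8.
\]
In $\ker L$, take a ball of radius $R/2$ whose center has norm $3R/2$. Choose a maximal $K\rho$-separated set of \emph{test points} in it. There are at least $(R/(2K\rho))^{n-j}$ test points. It therefore suffices to show that, for some $\Lambda$ and all small $R$, uniformly in $k$, no box with $B_k\ge-\epsilon$ contains two of them.

Suppose otherwise, and take a sequence of such boxes with $\Lambda\to\infty$ and $R\to0$. Necessarily $K\rho\le R$. Every unit vector in $\ker L$ has more than $j$ nonzero coordinates. By compactness, its $j$ largest coordinates in absolute value are bounded away from zero. So in $j$ coordinate directions, the midpoint $z$ of the two test points is at distance at least $K\rho/C$ from both faces of the box.

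Let $L_0$ be the restriction of $L$ to these directions. Put $t=|z|^{2N}\in[\rho,4^N\rho]$ and $x(u)=z+tL_0^{-1}u$, and consider
\[
F(u):=t^{-p}\bigl(f(x(u))+2\epsilon\bigr).
\]
We have $Lx(u)=tu$. The ratio $|x(u)|^{2N}/t$ is bounded for $|u|\le K$ and tends to $1$ on the unit ball. Hence $F\le CK^p$ for $|u|\le K$, and $F\to P_p(u,1)$ uniformly on the unit ball.

Now restrict the certificate of $f+2\epsilon$ to the points $x(u)$. Each generator becomes either a nonnegative constant, or a positive constant times $1+O(|u|/K)$ for $|u|\le K$. Thus $F=\sum_i\omega_is_i^2$, with $\deg s_i\le k$ and $\omega_i=1+O(|u|/K)$. The vector $s=(s_i)$ therefore satisfies $|s|\le CK^{p/2}$ on a cube of side $K/C$ centered at $0$. Also, $|s|^2\to P_p(u,1)$ on the unit ball.

Apply Markov's inequality to each unit linear combination of the $s_i$. On the unit ball, $s$ differs from its Taylor polynomial of degree $p/2$ by at most
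\[
CK^{p/2}(k^2/K)^{p/2+1}\le C/\Lambda\to0 .
\]
So $P_p(u,1)$ is a limit of elements of the closed cone $\Sigma_p$, which is a contradiction.
\end{proof}

This problem is regular with $m=n$. Appending variables which are set to zero by equality constraints gives the exponent $\theta(m)$ in every larger number of variables.

\section{Conclusion}
For regular GPO problems, branch and bound with relaxations of degree $2d+O(n^2/\delta^2)$ certifies the optimal value and extracts a solution using $O(\epsilon^{-\theta(m)-\delta})$ semidefinite programs of fixed size. For certification, the exponent $\theta(m)$ is exact in every dimension. In particular, a polylogarithmic number of boxes cannot be guaranteed at fixed degree once $m\ge3$.

The result is asymptotic. Its constants depend on the problem, and we have not tried to minimize the degree. The lower bound does not apply to extraction without a certificate, and problems which are not regular are not covered.

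\appendix
Here we prove Lemma~\ref{lem:local}. To obtain uniform constants, we work over the Hahn series field $\K=\R((t^{\R}))$, which is real closed and complete for its real valuation. By Tarski's principle, first-order statements about polynomials of bounded degree transfer between $\R$ and $\K$.

Write $a\lesssim b$ if $|a|\le C|b|$ for some real $C$, and $a\asymp b$ if this holds in both directions. Write $a\ll b$ if $a/b$ is infinitesimal. Let $\Oo=\{a\lesssim1\}$, and let $\bar a\in\R$ be the reduction (standard part) of $a\in\Oo$. These notions apply coefficientwise. Dividing by linear factors shows:

(Z) If $\Delta\in\Oo[y]$ and $\bar\Delta\ne0$, the number of infinitesimal zeros of $\Delta$, with multiplicity, is at most the order of $\bar\Delta$ at $0$.

For a polynomial $P$ with homogeneous parts $P_i$, put $\norm P_r=\max_i\norm{P_i}r^i$, where $\norm{\cdot}$ is the largest absolute value of a coefficient. An index $i$ is \emph{dominant} at $r$ if $\norm{P_i}r^i\asymp\norm P_r$. For $P\neq0$, the dominant index is nondecreasing in $r$. It is unique except at finitely many orders of magnitude of $r$.

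The main step is to pass a polynomial between two eigenvalues of a $3\times3$ matrix.

\begin{mylem}\label{lem:sep}
Let $T(y)=\sum_{i\le d_0}T_iy^i$ be a symmetric $3\times3$ matrix over $\K[y]$, with eigenvalues $e_1\le e_2\le e_3$. Let $\nu\in\{0,1,2\}$, $0<\eta\ll1$ and $N\ge3$. Suppose that $T_i\ll1$ for $i<\nu$, that $T_i\lesssim\eta^{i-\nu}$ for $i\ge\nu$, and that $\bar T_\nu$ is not scalar. Then some polynomial $\lambda$ of degree at most $M:=2\max(d_0,N+2)$ satisfies
\begin{equation}\label{eq:tube}
e_1-\tau\le\lambda\le e_2+\tau
\end{equation}
on $[-1,1]$, where $\tau\lesssim\eta^N$ if $\nu\le1$, and $\tau\lesssim\eta^3$ if $\nu=2$.
\end{mylem}
\begin{proof}
Let $c_1\le c_2\le c_3$ be the eigenvalues of $\bar T_\nu$. For a polynomial $\mu=\sum\mu_iy^i$, call a point \emph{high} if $\mu>e_2$ there, and \emph{low} if $\mu<e_1$. Call $\mu$ \emph{tame} if $\mu_i\lesssim\eta^{i-\nu}$ for all $i>\nu$.

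Zeros of $\mu-e_1$ and $\mu-e_2$ are zeros of $\Delta_\mu:=\det(\mu I-T)$. A common zero is a multiple zero, since the corank there is at least two. So if $\mu$ \emph{alternates} between high and low at $q+2$ points of $[-1,1]$, then $\Delta_\mu\neq0$ has at least $2q+2$ zeros between the extreme points.

Choose $\lambda$ of degree at most $M$ which minimizes $\tau\ge0$ in~\eqref{eq:tube}. Comparison with $c_2y^\nu$ gives $\tau\ll1$. Since $\lambda$ is bounded on $[-1,1]$, it lies in $\Oo[y]$. Assume $\tau\gg\eta^N$. We will show that $\nu=2$ and $\tau\lesssim\eta^3$.

There are $M+2$ points at which, alternately, $\lambda=e_2+\tau$ and $\lambda=e_1-\tau$. This is Chebyshev's argument, transferred from $\R$: otherwise some polynomial of degree at most $M$ would be positive on the first contact set and negative on the second, and subtracting a small multiple of it would decrease $\tau$. We call these $M+2$ points the \emph{nodes}.

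\emph{Step 1: $\lambda$ is not tame.} If it were, its truncation $\mu$ at degree $N+2$ would differ from it by $\lesssim\eta^{N+1}\ll\tau$, and so would alternate at the nodes. But $\deg\Delta_\mu\le3M/2<2M+2$.

\emph{Step 2: a criterion for tameness.} Let $\mu\in\Oo[y]$ alternate at $q+2$ points, where $q\ge3$, $\deg\mu\le q$ and $\deg\bar\mu\le\nu$. Suppose that $q$ is even, or that both extreme points are high. We claim that $\mu$ is tame.

If not, define $L>0$ by $\max_{i>\nu}|\mu_i|L^{i-\nu}=1$. Then $1\ll L\ll1/\eta$. The matrix $L^{-\nu}T(Ly)$ reduces to $y^\nu\bar T_\nu$. The polynomial $L^{-\nu}\mu(Ly)$ reduces to $cy^\nu+g(y)$, where $g\ne0$ has order $w$ at $0$ and $\nu<w\le q$. By (Z), the number of zeros $\ll L$ of $\Delta_\mu$ is at most the order of
\[
\textstyle\prod_{i=1}^3\bigl((c-c_i)y^\nu+g(y)\bigr).
\]
At most two of the $c_i$ equal $c$, so this order is at most $2w+\nu$. It is also at least $2q+2$. Hence $\nu=2$, $w=q$, and $c=c_2$ is a double eigenvalue. Moreover, all zeros $\ll L$ lie between the extreme points.

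For small real $s>0$, the reduction shows that every zero in $[-sL,sL]$ is $\ll L$. If $q$ is even, $\mu-e_1$ has the same sign at $\pm sL$, but opposite signs at the extreme points. If $q$ is odd, $\mu-e_2$ is negative at one of $\pm sL$, but positive at both extreme points. In either case there is a further zero, which proves the claim.

Since $M$ is even, Steps 1 and 2 imply $\deg\bar\lambda>\nu$.

\emph{Step 3: infinitesimal nodes.} Let $w_i$ be the order at $0$ of $g_i:=\bar\lambda-c_iy^\nu\ne0$. By (Z), $\Delta_\lambda$ has at most $w_1+w_2+w_3$ infinitesimal zeros. On $[-1,1]$ we have $\bar e_1\le\bar\lambda\le\bar e_2=c_2y^\nu$. On each side of $0$, the gap $\bar e_2-\bar e_1$ is a constant multiple of $|y|^\nu$, and the constant is positive because $g_2\neq0$. So a high node and a low node cannot have the same nonzero reduction.

There are $M/2+1$ high nodes, and exactly one of them is extreme. Suppose $a$ of them are not infinitesimal. These reduce to distinct nonzero zeros of $g_2\le0$. All but at most one of those zeros are interior to $[-1,1]$, and hence multiple. Thus $w_2+2a-1\le M$. Since $w_2$ and $M$ are even, at least $w_2/2+1$ high nodes are infinitesimal.

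The function $\lambda-e_2$ is positive at these nodes. It is negative at the low nodes between them, and at $\pm s$ for all small real $s>0$. It therefore has at least $w_2+2$ infinitesimal zeros. If $\nu$ is even, the same argument with $g_1\ge0$ gives at least $w_1/2+1$ infinitesimal low nodes, and at least $w_1+2$ infinitesimal zeros of $\lambda-e_1$.

If $\nu=0$, there are infinitesimal nodes of both kinds. This gives $c_1=c_2$, although the gap is positive.

If $\nu=1$, positivity of the gap on both sides gives $c_1<c_2<c_3$. Also $g_2(0)=0$, so $w_2\ge2$ and $w_1=w_3=1$. The zeros of $\lambda-e_2$ then exhaust the infinitesimal zeros of $\Delta_\lambda$. But a low node lies between two infinitesimal high nodes, so $\lambda-e_1$ contributes another.

Hence $\nu=2$, and $(w_1+2)+(w_2+2)\le w_1+w_2+w_3$ gives $w_3\ge4$. Since $\bar\lambda\le c_2y^2$, it follows that $c_2=c_3$. So $w:=w_2\ge4$ is even, and the coefficient of $y^w$ in $\bar\lambda$ is negative. There are consecutive infinitesimal nodes $z_0<\dots<z_w$, with $z_0$ and $z_w$ high. Put $\rho=z_w-z_0$.

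\emph{Step 4: $\rho\lesssim\eta$.} Let $\lambda_0$ be the remainder of $\lambda$ modulo $\prod_l(y-z_l)$, and let $-\kappa$ be its coefficient of $y^w$. Then $\bar\lambda_0=c_2y^2-\bar\kappa y^w$ with $\bar\kappa>0$. For $i\in\{0,w\}$, put
\[
\mu^{(i)}=\lambda_0+\kappa\textstyle\prod_{l\ne i}(y-z_l).
\]
The product vanishes at the other $z_l$ and is positive at the high node $z_i$. So $\mu^{(i)}$ alternates at $z_0,\dots,z_w$. It has degree at most $w-1$ and reduces to $c_2y^2$. By Step 2 it is tame, so its coefficient of $y^{w-1}$ is $\lesssim\eta$. These two coefficients differ by $\pm\kappa\rho$, and hence $\rho\lesssim\eta$.

\emph{Step 5: $\tau\lesssim\rho^3$.} At each of $z_0$ and $z_2$, the matrix $T-\lambda I$ is at most $-\tau$ on a plane. The two planes share a unit vector $\zeta$. At $z_1$ and $z_3$, the matrix is at least $\tau I$. The weights of the third divided difference at $z_0,\dots,z_3$ have signs $-,+,-,+$ and absolute value at least $\rho^{-3}$. So this divided difference of $\zeta^{\mathsf T}(T-\lambda I)\zeta\in\Oo[y]$ is at least $\tau\rho^{-3}$. It also lies in $\Oo$. Therefore $\tau\lesssim\rho^3\lesssim\eta^3$.
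\end{proof}

The next lemma uses two published results. First, a monic polynomial over $\R[y]$ whose roots are real for every real $y$ is the characteristic polynomial of a symmetric matrix over $\R[y]$~\cite{Hanselka}. Second, a symmetric polynomial matrix of degree at most $2l$ which is positive semidefinite on $[-h,h]$ equals $Q_0^{\mathsf T}Q_0+(h^2-y^2)Q_1^{\mathsf T}Q_1$, for polynomial matrices of degree at most $l$~\cite{DS}.

\begin{mylem}\label{lem:quartic}
Let $W=x^4+a(y)x^2+b(y)x+c(y)\in\Oo[x,y]$ be nonnegative on $\K^2$, and let $0<h\ll1$. Then $W+\beta=\sigma_0+(h^2-y^2)\sigma_1$ for some $\beta\lesssim h^6$ and SOS polynomials $\sigma_0,\sigma_1$, whose degrees are bounded in terms of $\deg W$.
\end{mylem}
\begin{proof}
The Gram matrices of $W$ in the basis $(x^2,x,1)$ are
\[
G(\lambda)=\begin{bmatrix}1&0&\lambda\\0&a-2\lambda&b/2\\\lambda&b/2&c\end{bmatrix},
\]
with $\det G(\lambda)=(a-2\lambda)(c-\lambda^2)-b^2/4$. We claim that for each $y$ this cubic has roots $e_1\le e_2\le e_3$ in $\K$, that $G\ge0$ on $[e_1,e_2]$, and that $e_1\le0\le e_3$.

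By continuity we may assume $W(\cdot,y)>0$. Then some $G(\lambda)$ is positive definite, so the roots lie in $\K$. The set where $G\ge0$ is a bounded interval between consecutive roots, inside which the determinant is positive. It is therefore $[e_1,e_2]$. By a Schur complement, this interval is stable under $\lambda\mapsto-|\lambda|$, so $e_1\le0$. Finally, $\det G(\sqrt c)\le0$ gives $e_3\ge0$.

By~\cite{Hanselka}, the $e_i$ are the eigenvalues of a symmetric polynomial matrix $T(y)$. The identity $\operatorname{tr}T^2=a^2/4+2c$ bounds its degree, which justifies the transfer to $\K$. It also shows that the entries lie in $\Oo[y]$. Note that $T(y)$ is never definite.

We next find $\omega>0$, $\tau\ge0$ and $\lambda$ of bounded degree such that $|e_i|\le\omega$ and~\eqref{eq:tube} hold on $[-h,h]$, and
\begin{equation}\label{eq:product}
\tau\omega\lesssim h^6.
\end{equation}
If $\norm T_h\lesssim h^3$, take $\lambda=0$ and $\tau=\omega\asymp h^3$. Otherwise, let $R\in[h,1]$ be of the least order of magnitude at which an index $\ge3$ is dominant for $T$, with $R=1$ if there is none. Then $\norm T_R\lesssim R^3$, so $\kappa:=h/R\ll1$.

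Between the radii $h=R\kappa$ and $R\kappa^{6/7}$, the dominant index is at most $2$ and changes at most twice. Hence at some $r$ in this range a unique index $\nu$ is dominant, and it remains dominant up to $r\kappa^{-1/22}$. Take $\omega\asymp\norm T_r$, and apply Lemma~\ref{lem:sep} to $T(ry)/\norm T_r$. The reduced coefficient is not scalar, because it is nonzero and $T(r)$ is not definite.

If $\nu\le1$, use $\eta=\kappa^{1/22}$ and $N=132$. After rescaling, $\tau\omega\lesssim\kappa^6\norm T_r^2\lesssim h^6$. If $\nu=2$, this index remains dominant up to $R$, so we may use $\eta=r/R\le\kappa^{6/7}$. Then $\norm T_r\lesssim\eta^2R^3$, and $\tau\omega\lesssim\eta^7R^6\le h^6$. This proves~\eqref{eq:product}.

Replace $W$ by $\omega^{-2}W(\sqrt\omega\,x,y)$, which divides $e_i$, $\lambda$ and $\tau$ by $\omega$. Write $\tau'=\tau/\omega$. On $[-h,h]$, Vieta's formulas now give $|a|\le6$, $|c|\le3$ and $b^2\le80$. So $G_1:=G(-4)+\operatorname{diag}(0,0,C)\ge I/2$ for an absolute constant $C$. Also $G(\lambda(y))\ge-2\tau'I$. Thus $G(\lambda(y))+4\tau'G_1$ is positive semidefinite on $[-h,h]$, and it is a Gram matrix of $(1+4\tau')W+4C\tau'$. Applying~\cite{DS} and undoing the scaling gives the result, with $\beta\le4C\tau\omega$.
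\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:local}.}
For $j\le1$, the polynomial $P+|u|^p$ is SOS and $1-|u|^p$ lies in the module, so the claim holds. For $j\ge2$ we use induction on $j$. Fix a positive $\Lambda\gg1$ in $\K$. By transfer, it suffices to represent $P+\Lambda$ for every admissible $P$ over $\K$, with degree bounded in terms of $(j,p)$. If $P\lesssim1$, Lemma~\ref{lem:absorb} does this.

Otherwise, put $F_0=P+|u|^p$ and $R=\max_{i<p}\norm{P_i}^{1/(p-i)}\gg1$. Then $\norm{F_0}_R\asymp R^p$. Choose $1\ll r\ll R$ such that $(R/r)^p\ll\Lambda^{1/2}$ and a unique index $\nu<p$ is dominant at $r$. Set
\[
F(x)=F_0(rx)/\norm{F_0}_r,\qquad h=1/r .
\]
Let $\mathcal M$ denote the module generated by $h^2-|x|^2$, with a degree bound depending only on $(j,p)$. It suffices to show that $F+\beta\in\mathcal M$ for some $\beta\lesssim\Lambda^{1/2}h^p$. Indeed, $\norm{F_0}_r\beta\ll\Lambda$, and the term $|u|^p$ is removed by Lemma~\ref{lem:absorb}.

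The reduction $\bar F$ is a nonzero nonnegative form of degree $\nu$, so $\nu$ is even. After a real rotation, its coefficient of $x_1^\nu$ is positive. We work with power series over $\Oo$ whose coefficients tend to zero in the valuation; these converge on $\Oo^j$. The Weierstrass preparation theorem~\cite[Sec.~5.2.2]{BGR} gives $F=UW$, where $U$ is a unit and $W$ is a monic polynomial in $x_1$ of degree $\nu$. Since $\bar U$ is a positive constant, the binomial series gives $U=V^2$. In particular, $W\ge0$ on $\Oo^j$.

We now find $W'\in\Oo[x]$ of bounded degree such that $W'_{<p}=W_{<p}$ and $W'+\beta\in\mathcal M$ for some $\beta\lesssim\Lambda^{1/2}h^p$.

\noindent\textbf{Case 1:} $\nu=0$. Take $W'=1$.

\noindent\textbf{Case 2:} $\nu=2$. Write $W=(x_1+a(x'))^2+b(x')$, so that $b\ge0$ on $\Oo^{j-1}$. Then $b_{<p}+\Lambda^{1/2}|x'|^p\ge0$ on $\K^{j-1}$. Indeed, for $|x'|\lesssim1$ the omitted terms are $\lesssim|x'|^p$, and for $|x'|\gg1$ the added term dominates. Apply the induction hypothesis to $b_{<p}(hu)/(\Lambda^{1/2}h^p)$, and take $W'=(x_1+a_{<p})^2+b_{<p}$.

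\noindent\textbf{Case 3:} $\nu=4$. Then $(j,p)=(2,6)$, and we call the variables $(x,y)$. Let $W_0$ consist of the terms of $W$ of degree at most $5$ in $y$, and put $W'=W_0+y^6+y^{22}$. We check that $W'\ge0$ on $\K^2$. Since $\bar W$ is a quartic form, the omitted coefficients are infinitesimal, so $W'\ge W\ge0$ on $\Oo^2$. If $x\gg\max(1,|y|)^5$, then $x^4$ dominates the rest of $W_0$. At all other points, $y\gg1$ and $W_0\lesssim y^{20}\ll y^{22}$. Now translate $x$ by an element of $\Oo[y]$ to remove the cubic term, apply Lemma~\ref{lem:quartic}, and translate back. Since $h^2-y^2\in\mathcal M$, the polynomial $W'$ has the required property.

In all cases $(V_{<p})^2(W'+\beta)\in\mathcal M$. The polynomial $F-(V_{<p})^2W'\in\Oo[x]$ has bounded degree and no terms of degree below $p$. Hence $F-(V_{<p})^2(W'+\beta)\lesssim\Lambda^{1/2}h^p$ on $D(0,h)$. Lemma~\ref{lem:absorb} absorbs this difference and completes the proof. \hfill$\blacksquare$

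\end{document}
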